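\documentclass[11pt, a4paper]{amsart}
\usepackage{amssymb, amsmath, amsthm, enumerate, hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}

\numberwithin{equation}{section}

\begin{document}

\title{Permanent trails in the nonlinear robot rendezvous problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the \emph{robot rendezvous problem} each of infinitely many robots in the plane heads for its predecessor at a speed equal to their separation $r$. If finitely many robots are displaced from a rendezvous, the chain returns to it uniformly. We ask whether this remains true when the speed is $f(r)$, where $f$ is non-decreasing, locally Lipschitz and zero only at zero. We show that it does if and only if $\int_0^1 f(r)/\omega(r)\,\dd r=\infty$, where $\omega(r)$ is the uniform distance on $[0,r]$ from $f$ to the linear functions. If the integral diverges, every chain of finite length straightens out. If it converges, a finite disturbance can keep the chain arbitrarily close to any given simple closed polygon for all time, and when $f$ is also bounded two displaced robots are enough to prevent rendezvous. No such failure occurs on a line or under symmetric coupling.
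\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Let $x_k(t)\in\CC$ be the position at time $t\ge0$ of the $k$-th member of a doubly infinite chain of robots. Every robot heads straight for its predecessor, at a speed which is a fixed function $f$ of the distance between the two. Thus
\begin{equation}\label{eq:sys}
\dot x_k(t)=F\big(x_{k-1}(t)-x_k(t)\big),\quad k\in\ZZ,\;t\ge0,
\end{equation}
where $F(z)=f(|z|)z/|z|$ and $F(0)=0$. We assume throughout that $f\colon[0,\infty)\to[0,\infty)$ is non-decreasing and locally Lipschitz and vanishes precisely at $0$, and we call such a function a \emph{speed law}. Suppose that the robots have met at a point $c$ and that finitely many of them are then moved elsewhere. Our question is whether the rendezvous is restored, in the sense that $x_k(t)\to c$ as $t\to\infty$ uniformly in $k$.

A finite cycle of robots meets under every speed law; see for instance \cite{LFM07}. The infinite chain with $f(r)=r$ was studied by Feintuch and Francis \cite{FF12,FF12b}. Paunonen and Seifert \cite{PS17a,PS17} proved that it converges if and only if the Ces\`aro means of the translates of the initial constellation converge uniformly. In particular, it recovers from every disturbance which vanishes at infinity, and from summable ones at the rate $O(t^{-1/2})$. One might expect finite disturbances, at least, to be just as harmless for other speed laws.

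We show that they are not, and we determine exactly which speed laws recover from them. The criterion is an integral test which measures how close $f$ is to being linear near $0$. The laws $\tanh r$ and $r+r^2$ pass the test. The laws $r^2$ and $r+r^{3/2}$ fail it, although the linearisation of the latter is the model of \cite{FF12,PS17}. When the test fails, a finite disturbance can create a closed trail which one robot after another follows away from $c$ and back again, and which never shrinks to a point.

The heuristic explanation is as follows. Pursuers cut corners, so a trail on which the robots are a distance $r$ apart moves with normal velocity of order $rf(r)$ times its curvature. Meanwhile the trail is shared among ever more robots, and $r$ decreases. For the linear law and a trail of given length $r$ is of order $t^{-1/2}$, so that $\int^\infty rf(r)\,\dd t$ only just diverges. A nonlinearity can spread the trail among the robots more quickly and make this integral finite.

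The straightening of trails by pursuit goes back to Bruckstein \cite{Bru93}, whose ants have unit speed and set off at regular intervals; for the link between rendezvous and curve shortening see \cite{SBF07}. The differences $x_{k-1}-x_k$ solve the upwind scheme for the Keyfitz--Kranzer system $u_t+F(u)_x=0$, whose convergence under mesh refinement was studied by Koley and Risebro \cite{KR13}. The closest results on large-time behaviour that we know of concern the scalar equation $u_t+(|u|^q)_x=u_{xx}$. There the exponent $q=2$ separates diffusive from hyperbolic behaviour \cite{EZ91,EVZ93}, and for $1<q<2$ solutions of zero mass need not decay in $L^1$ \cite[Theorem~3]{BKL04}. That flux is even, whereas $F$ is odd, and the failure found here has a different cause: it needs two dimensions and occurs for no speed law on the line.

Our methods are comparison and entropy arguments of the kind used for conservation laws, together with some plane geometry. In Section~\ref{sec:good} we state the test and prove that it is sufficient. In Section~\ref{sec:trails} we prove that it is necessary by constructing permanent trails. Section~\ref{sec:quant} recovers the rate $O(t^{-1/2})$ for laws which are close enough to a linear one, Section~\ref{sec:symm} treats the collinear and the symmetric problem, and Section~\ref{sec:ext} contains some closing remarks.

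\section{Characterising `good' speed laws}\label{sec:good}

We first fix some notation. The norms of $\ell^\infty(\ZZ)$ and $\ell^p(\ZZ)$ are denoted by $\|\cdot\|$ and $\|\cdot\|_p$, and initial constellations always lie in $\ell^\infty(\ZZ)$. For $z,z'\in\CC$ let $\langle z,z'\rangle$ and $z\wedge z'$ be the real and imaginary parts of $\bar zz'$. We put $f(r)=0$ for $r<0$, $g(r)=f(r)/r$ for $r>0$ and $g(0)=0$. Given a solution of \eqref{eq:sys} we write
$$d_k=x_{k-1}-x_k,\qquad r_k=|d_k|,\qquad e_k=d_k/r_k,\qquad g_k=g(r_k),$$
with $e_k=0$ if $r_k=0$. Relations between derivatives are meant to hold almost everywhere. We use freely that two Lipschitz functions have the same derivative almost everywhere on the set where they agree.

If $f$ has a global Lipschitz constant $K$ then $F$ is Lipschitz, so \eqref{eq:sys} has a unique global solution, and each of the conditions $x\in c_0(\ZZ)$, $x\in\ell^1(\ZZ)$ and $d\in\ell^1(\ZZ)$ is preserved. Regarding the numbers $g_k(t)\in[0,K]$ as given, we may view \eqref{eq:sys} as the linear system
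\begin{equation}\label{eq:lin}
\dot x_k=g_k(x_{k-1}-x_k).
\end{equation}
This has the form $\dot x=K(Q(t)-I)x$ with stochastic matrices $Q(t)$, so its propagators are stochastic matrices too. Hence $\|x(t)\|$ is non-increasing, and only the values of $f$ on a bounded interval matter. We may therefore always assume that such a constant $K$ exists.

As in \cite{PS17}, an initial constellation is called \emph{good} if $x(t)$ converges in $\ell^\infty(\ZZ)$ as $t\to\infty$. The limit is then an equilibrium and hence a constant sequence. The \emph{length} of the constellation is $L(t)=\|r(t)\|_1$. If it is finite then $\dot x\in\ell^1(\ZZ)$, and the end points $x_{\pm\infty}=\lim_{k\to\pm\infty}x_k(t)$ exist and do not depend on $t$. We call the constellation \emph{closed} if they coincide. From $\dot d_k=F(d_{k-1})-F(d_k)$ we obtain, as in \cite[Section~3]{KR13},
\begin{equation}\label{eq:r}
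\dot r_k=f(r_{k-1})-f(r_k)-\mu_k,
\end{equation}
where
\begin{equation}\label{eq:mu}
\mu_k=f(r_{k-1})\big(1-\langle e_{k-1},e_k\rangle\big)\ge\tfrac12f(r_{k-1})|e_k-e_{k-1}|^2 .
\end{equation}
For constellations of finite length it follows that $L(t)+\int_0^t\|\mu(s)\|_1\,\dd s=L(0)$.

We shall often use the following \emph{comparison principle}. Let $G(a,b)$ be Lipschitz, non-decreasing in $a$ and non-increasing in $b$. Suppose that $y_k,z_k$, $k\in\ZZ$, are real locally Lipschitz functions such that $y_k-z_k$ is uniformly bounded above and
$$\dot y_k-G(y_{k-1},y_k)\le\dot z_k-G(z_{k-1},z_k),\quad k\in\ZZ.$$
If $y(0)\le z(0)$ then $y(t)\le z(t)$ for all $t\ge0$. Indeed, the derivative of $(y_k-z_k)^+$ is at most a constant times $(y_{k-1}-z_{k-1})^+$, and Gronwall's lemma applies.

Finally, we measure the nonlinearity of $f$ by the non-decreasing function
$$\omega(r)=\min_{a\in\RR}\max_{0\le s\le r}|f(s)-as|,\quad r>0.$$
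Note that $\omega\le f$. We interpret $f/\omega$ as $\infty$ wherever $\omega$ vanishes.

\begin{thm}\label{thm:main}
For any speed law $f$ the following statements about \eqref{eq:sys} are equivalent.
\begin{enumerate}[\rm(i)]
\item The speed law satisfies
\begin{equation}\label{eq:test}
\int_0^1\frac{f(r)}{\omega(r)}\,\dd r=\infty.
\end{equation}
\item For every initial constellation of finite length, $L(t)\to|x_{+\infty}-x_{-\infty}|$ as $t\to\infty$.
\item Every closed initial constellation of finite length is good.
\item Every initial constellation in which all but finitely many robots occupy the same point is good.
\end{enumerate}
\end{thm}

By \eqref{eq:mu}, a bend in the chain reduces its length appreciably only if the robots at the bend are not too close together. To prove that (i) implies (ii) we must therefore show that most of the length is carried by fairly large separations, and that these are seldom interrupted by small ones. This is the purpose of the next two lemmas. In both, $w\colon[0,\infty)\to\ell^1(\ZZ)$ is a locally Lipschitz map with non-negative entries such that
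\begin{equation}\label{eq:sub}
\nu_k:=f(w_{k-1})-f(w_k)-\dot w_k\ge0,\quad k\in\ZZ,
\end{equation}
and $w(0)$ is supported in $\{1,\dots,n\}$ with $\|w(0)\|_1\le\Lambda$. Summing over $k$ gives
\begin{equation}\label{eq:mass}
\|w(t)\|_1+\int_0^t\|\nu(s)\|_1\,\dd s\le\Lambda,\quad t\ge0.
\end{equation}

\begin{lem}\label{lem:conc}
For all $\rho,t>0$ there is a set of at most $n+2+2\Lambda/\rho$ indices outside which the entries of $w(t)$ sum to at most $2t\omega(\rho)+2(2t\rho f(\rho))^{1/2}$.
\end{lem}

\begin{proof}
Let $a$ attain the minimum defining $\omega(\rho)$, so that $0\le a\rho\le2f(\rho)$, and let $Z_t$ be a Poisson variable with mean $at$. Define
\begin{align*}
\Psi^+_k(t)&=\rho\,\EE(n+\Lambda/\rho+Z_t-k)^++t\omega(\rho),\\
\Psi^-_k(t)&=-\rho\,\EE(k+\Lambda/\rho-Z_t)^+-t\omega(\rho).
\end{align*}
The differences $\Psi^\pm_{k-1}-\Psi^\pm_k$ lie in $[0,\rho]$, and $\dot\Psi^\pm_k=a(\Psi^\pm_{k-1}-\Psi^\pm_k)\pm\omega(\rho)$. Hence $\Psi^+$ is a supersolution and $\Psi^-$ a subsolution of $\dot y_k=f(y_{k-1}-y_k)$. By \eqref{eq:sub}, $\sum_{j>k}w_j$ is a subsolution and $-\sum_{j\le k}w_j$ a supersolution of the same system. The inequalities
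$$\sum_{j>k}w_j\le\Psi_k^+,\qquad\sum_{j\le k}w_j\le-\Psi^-_k$$
hold initially, and so by comparison at all times. Take $k=\lceil n+\Lambda/\rho+at\rceil$ in the first and $k=\lfloor at-\Lambda/\rho\rfloor$ in the second. Both right-hand sides are then at most $t\omega(\rho)+\rho\,\EE|Z_t-at|$, and $\EE|Z_t-at|\le(at)^{1/2}$.
\end{proof}

\begin{lem}\label{lem:valley}
Let $\lambda\colon[0,\infty)\to(0,\infty)$ be a non-increasing step function, with finitely many steps in each bounded interval, such that $2f(\lambda(0))<\sup f$. Let $A$ be the set of times at which there exist $i<j<i'$ with
$$f(w_j)\le f(\lambda)\quad\text{and}\quad f(w_i),\,f(w_{i'})\ge2f(\lambda).$$
Then $\int_A\lambda f(\lambda)\,\dd t<\infty$.
\end{lem}

\begin{proof}
We fill in the valleys of $w$ by setting
$$\hat w_k=\min\Big\{\max_{j\le k}w_j,\ \max_{j\ge k}w_j\Big\}.$$
It follows from \eqref{eq:sub} that $w_k=0$ for $k\le0$ and, by induction, that $w_{n+j}(t)\le\Lambda(Kt)^j/j!$ for $j\ge0$. So on bounded time intervals $\hat w$ is dominated by a summable sequence, which justifies the summations below.

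We claim that
\begin{equation}\label{eq:hat}
\tfrac{\dd}{\dd t}\hat w_k\le f(\hat w_{k-1})-f(\hat w_k).
\end{equation}
By \eqref{eq:sub} it suffices to find, at any given time, an index $i$ with $w_i=\hat w_k$ and $w_{i-1}\le\hat w_{k-1}$. If $\hat w_k=\max_{j\le k}w_j$, let $i\le k$ attain this maximum. Then $w_{i-1}\le\max_{j\le k-1}w_j$ and $w_{i-1}\le\hat w_k\le\max_{j\ge k-1}w_j$, as required. Otherwise let $i\ge k$ attain $\max_{j\ge k}w_j$. In this case the largest entry of $w$ has index less than $k$, so $\hat w_{k-1}=\max_{j\ge k-1}w_j\ge w_{i-1}$. This proves the claim.

For $\ell>0$ consider the volume of the valleys below the level $\ell$,
$$V_\ell=\sum_{k\in\ZZ}\big(\min\{\hat w_k,\ell\}-\min\{w_k,\ell\}\big),$$
which is non-negative and non-decreasing in $\ell$. Suppose that some entry of $w$ exceeds $\ell$, and let $p$ and $p'$ be the first and last indices at which this happens. Then $\hat w_k>\ell$ precisely for $p\le k\le p'$, and $\hat w_{p'}=w_{p'}$. So by \eqref{eq:hat}
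$$\frac{\dd}{\dd t}\sum_k\min\{\hat w_k,\ell\}\le f(\hat w_{p'})-f(\hat w_{p-1})\le f(w_{p'})-f(w_{p-1}).$$
On the other hand, summing \eqref{eq:sub} over each maximal run of indices with $w_k\le\ell$ gives
$$\frac{\dd}{\dd t}\sum_k\min\{w_k,\ell\}\ge f(w_{p'})-f(w_{p-1})+D_\ell-\|\nu\|_1,$$
where $D_\ell$ is the sum of $f(w_{k-1})-f(\ell)$ over all $k<p'$ with $w_k\le\ell<w_{k-1}$. Thus $\dot V_\ell\le\|\nu\|_1-D_\ell$. If no entry exceeds $\ell$ the same holds with $D_\ell=0$.

For $\alpha\in(1,2)$ let $\ell(\alpha,t)$ be the largest solution of $f(\ell)=\alpha f(\lambda(t))$. This is a non-increasing step function of $t$, so $V_{\ell(\alpha,t)}(t)$ can only jump downwards. By \eqref{eq:mass},
\begin{equation}\label{eq:budget}
\int_0^\infty D_{\ell(\alpha,t)}(t)\,\dd t\le\|\hat w(0)\|_1+\Lambda,\quad 1<\alpha<2.
\end{equation}

Now let $t\in A$, choose $i<j<i'$ as in the statement with $j$ minimal for the given $i$, and put $z_k=f(w_k)/f(\lambda)$. Then $w_k>\lambda$ for $i\le k<j$, so $j-i\le\Lambda/\lambda$. The possibly empty intervals $I_k=[z_k,z_{k-1})\cap(1,2)$, $i<k\le j$, cover $(1,2)$, and for $\alpha\in I_k$ the index $k$ contributes $f(\lambda)(z_{k-1}-\alpha)$ to $D_{\ell(\alpha,t)}$. By the Cauchy--Schwarz inequality,
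$$\int_1^2D_{\ell(\alpha,t)}(t)\,\dd\alpha\ge\frac{f(\lambda)}2\sum_{i<k\le j}|I_k|^2\ge\frac{\lambda f(\lambda)}{2\Lambda}.$$
Integrating over $A$ and using \eqref{eq:budget} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $|x_k(t)-x_{-\infty}|\le L(t)$, (ii) implies (iii), and (iii) contains (iv). That (iv) implies (i) follows from Theorem~\ref{thm:trail} below. Assume (i), let $\Lambda=L(0)\in(0,\infty)$ and fix $\eps\in(0,1)$.

\emph{Step 1: truncation.} After relabelling the robots, there is an $n$ such that the $r_k(0)$ with $k\notin\{1,\dots,n\}$ sum to at most $\eps$. Let $\tilde r$ be the solution in $\ell^1(\ZZ)$ of
$$\tfrac{\dd}{\dd t}\tilde r_k=f(\tilde r_{k-1})-f(\tilde r_k)-\mu_k$$
whose initial value is $r(0)$ with those entries replaced by zero. Here $\mu$ is the same function as in \eqref{eq:r}. By comparison $\tilde r\le r$, and $\sum_k(r_k-\tilde r_k)$ is constant. Hence $w=\tilde r^+$ satisfies
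\begin{equation}\label{eq:trunc}
0\le w\le r,\qquad\|r-w\|_1\le\eps.
\end{equation}
Moreover $\nu_k=\mu_k$ where $\tilde r_k>0$ and $\nu_k=f(w_{k-1})$ almost everywhere else. So the two lemmas apply to $w$.

\emph{Step 2: choice of scales.} Let $\kappa=\eps/(3(n+2+2\Lambda))$ and let $E$ be the set of $\rho\in(0,1]$ with $\omega(\rho)\le\kappa f(\rho)/10$. There are $\rho_j\in E$, $j\ge1$, with $\rho_{j+1}\le\rho_j/2$ and
\begin{equation}\label{eq:series}
\sum_{j\ge1}\frac{h_j}{\omega(\rho_j)+h_j}=\infty,\quad\text{where }h_j=\rho_jf(\rho_j).
\end{equation}
This is obvious if $\omega$ vanishes near $0$. Otherwise, note that $f/\omega$ is bounded on $(0,1]\setminus E$, so its integral over $E$ diverges. For each interval $I=(2^{-m-1},2^{-m}]$ meeting $E$, the integral over $E\cap I$ is finite and at most $\sup_{\rho\in E\cap I}\rho f(\rho)/\omega(\rho)$. Choose in each such set $E\cap I$ a point attaining at least half of this supremum, and keep either those with $m$ even or those with $m$ odd.

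Put $t_0=0$ and $t_j=\eps^2/(\omega(\rho_j)+h_j)$, so that $t_j$ increases to infinity. For $t_{j-1}\le t<t_j$ let $\rho(t)=\rho_j$ and $\lambda(t)=\kappa\rho_j$. Since $|f(s)-sf(\rho)/\rho|\le2\omega(\rho)$ for $0\le s\le\rho$, the definition of $E$ gives
$$\tfrac45\kappa f(\rho)\le f(\lambda)\le\tfrac65\kappa f(\rho),\qquad f(3\lambda)\ge\tfrac{14}5\kappa f(\rho)>2f(\lambda).$$
As $h_{j+1}\le h_j/2$, it follows from \eqref{eq:series} that
$$\int_0^\infty\lambda f(\lambda)\,\dd t\ge\tfrac45\kappa^2\sum_{j\ge1}t_j(h_j-h_{j+1})\ge\tfrac25\kappa^2\sum_{j\ge1}t_jh_j=\infty.$$
By Lemma~\ref{lem:valley} the integral over the complement of $A$ is also infinite. Furthermore, Lemma~\ref{lem:conc} shows that at every time $t>0$
\begin{equation}\label{eq:small}
\sum_{k\,:\,w_k<3\lambda}w_k\le3\lambda(n+2+2\Lambda/\rho)+2\eps^2+2\sqrt2\,\eps\le6\eps.
\end{equation}

\emph{Step 3: straightening.} For $t\notin A$ let $J$ be the smallest, possibly empty, interval of integers containing every $k$ with $f(w_k)\ge2f(\lambda)$. Outside $J$ we have $w_k<3\lambda$, so $\sum_{k\notin J}r_k\le7\eps$ by \eqref{eq:trunc} and \eqref{eq:small}. Inside $J$ we have $r_k\ge w_k>\lambda$, because $t\notin A$. In particular $J$ has at most $\Lambda/\lambda$ elements. Let $\Theta$ be the sum of $|e_k-e_{k-1}|$ over all $k$ with $k-1,k\in J$. By \eqref{eq:mu} and the Cauchy--Schwarz inequality,
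$$\|\mu\|_1\ge\frac{\lambda f(\lambda)}{2\Lambda}\,\Theta^2,\quad t\notin A.$$
The left-hand side is integrable over $[0,\infty)$, so there is a time $t\notin A$ at which $\Theta\le\eps$. At this time the vectors $e_k$, $k\in J$, are all within $\eps$ of one unit vector, and hence
$$|x_{+\infty}-x_{-\infty}|=\Big|\sum_{k\in\ZZ}r_ke_k\Big|\ge(1-\eps)\sum_{k\in J}r_k-7\eps\ge L(t)-(\Lambda+14)\eps.$$
Since $L$ is non-increasing and bounded below by $|x_{+\infty}-x_{-\infty}|$, and since $\eps$ was arbitrary, (ii) follows.
\end{proof}

A constellation of finite length satisfies the Ces\`aro condition of \cite[Theorem~2.1]{PS17} precisely when it is closed, and it cannot be good otherwise. Thus \eqref{eq:test} is necessary and sufficient for that characterisation to remain valid among constellations of finite length.

The test is easy to apply using the bound $\omega(r)\ge\frac13|f(r)-2f(r/2)|$. The laws $r^q$ with $q>1$ all fail it. For $q>1$ the law $r+r^q$ passes if and only if $q\ge2$, and a law equal to $r+r^2(\log1/r)^\beta$ for small $r$ passes if and only if $\beta\le1$. A speed law which is analytic at $0$ passes if and only if $f'(0)>0$.

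\section{Permanent trails}\label{sec:trails}

We now turn to speed laws which fail the test. For these, rendezvous can fail along a trail of essentially any shape and size.

\begin{thm}\label{thm:trail}
Let $f$ be a speed law for which \eqref{eq:test} fails. Let $\Pi\subset\CC$ be a simple closed polygon, $c$ a vertex of $\Pi$ and $\eps>0$. Then there is an initial constellation on $\Pi$, with all but finitely many robots at $c$, such that for every $t\ge0$ the Hausdorff distance between $\{x_k(t):k\in\ZZ\}$ and $\Pi$ is at most $\eps$. Nevertheless $x_k(t)\to c$ as $t\to\infty$ for each fixed $k$.
\end{thm}

The proof requires two lemmas. The first is a case of the classical variation diminishing property; see \cite{Sch70}. Zero entries are ignored when counting sign changes.

\begin{lem}\label{lem:sign}
Let $y\colon[0,\infty)\to\ell^1(\ZZ)$ be a real solution of $\dot y_k=a_{k-1}y_{k-1}-a_ky_k$, where the $a_k$ are measurable functions with values in $[0,K]$. Then the number of sign changes of $y(t)$ is non-increasing in $t$.
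\end{lem}

\begin{proof}
The solution is a limit of Euler approximations, whose steps replace $y_k$ by $b_{k-1}y_{k-1}+(1-b_k)y_k$ with $b_k\in[0,1]$. Inserting each new entry between $y_{k-1}$ and $y_k$ creates no sign change. Neither does deleting the old entries, or passing to the limit.
\end{proof}

The second lemma is the source of the integral in \eqref{eq:test}. Its first inequality is a lattice relative of Marconi's length estimate for scalar conservation laws \cite[(1.6)]{Mar18}, in which nonlinearity is measured in a similar way. We call a sequence \emph{unimodal} if it is non-decreasing up to some index and non-increasing afterwards.

\begin{lem}\label{lem:decay}
Suppose that \eqref{eq:test} fails. Let $u$ solve $\dot u_k=f(u_{k-1})-f(u_k)$, where $u(0)$ is non-negative and unimodal with $0<\|u(0)\|_1\le\Lambda$. Then $u(t)$ is unimodal for all $t\ge0$, the function $M(t)=\|u(t)\|$ decreases to $0$, and
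$$t\,\omega(M(t))\le\Lambda,\qquad\int_0^\infty Mf(M)\,\dd t\le6\Lambda\int_0^{M(0)}\frac{f(r)}{\omega(r)}\,\dd r.$$
\end{lem}

\begin{proof}
By comparison with constants, $u\ge0$ and $M$ is non-increasing. The norm $\|u\|_1$ is conserved, so $M>0$. The differences $u_k-u_{k-1}$ satisfy the system in Lemma~\ref{lem:sign}, with difference quotients of $f$ as coefficients, so $u$ remains unimodal. Let $m(t)$ be an index at which $u(t)$ is largest. We claim that
\begin{equation}\label{eq:peak}
\Big|m(t)-m(0)-\int_0^tg(\lambda(s))\,\dd s\Big|\le\frac{\Lambda}{\lambda(t)}
\end{equation}
for every non-increasing Lipschitz function $\lambda$ with $0<\lambda\le M$ on $[0,t]$.

By continuity we may assume that $\lambda<M$. Let $\phi_k=\min\{u_k/\lambda,1\}$. Considering the cases $\phi_k<1$ and $\phi_k=1$ separately, we see that
$$\lambda\dot\phi_k\ge f(\lambda\phi_{k-1})-f(\lambda\phi_k).$$
For an index $j$ with $u_j>\lambda$ put $m_-=j-\sum_{k\le j}\phi_k$ and $m_+=j+\sum_{k>j}\phi_k$. By unimodality these numbers do not depend on $j$. Since $j$ may be kept fixed locally in time, they are Lipschitz functions, and summation gives $\dot m_-\le g(\lambda)\le\dot m_+$. Taking $j=m$ shows that
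$$m-\Lambda/\lambda\le m_-\le m\le m_+\le m+\Lambda/\lambda,$$
and \eqref{eq:peak} follows.

For constant $\lambda\le M(t)$, \eqref{eq:peak} says that $|f(\lambda)-a\lambda|\le\Lambda/t$ with $a=(m(t)-m(0))/t$. Hence $t\omega(M(t))\le\Lambda$. As \eqref{eq:test} fails, $\omega$ is positive on $(0,\infty)$, so $M(t)\to0$. For $0<r<M(0)$ let $\tau(r)$ be the first time at which $M=r$. Applying \eqref{eq:peak} on $[0,\tau(r)]$, once with $\lambda=M$ and once with $\lambda=r$, gives
$$\int_0^{\tau(r)}g(M)\,\dd t\le\tau(r)g(r)+\frac{2\Lambda}r\le\frac{3\Lambda f(r)}{r\omega(r)}.$$
It remains to multiply by $2r$, integrate over $0<r<M(0)$ and use Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trail}]
Let $\Pi$ have $N$ sides and perimeter $\Lambda$. For small $h>0$ divide each side into pieces of length between $h/2$ and $h$, making $n\le2\Lambda/h$ pieces in all. Place robots $0,1,\dots,n$ in order at the points of division, beginning and ending at $c$, and place all other robots at $c$. Let $u$ and $M$ be as in Lemma~\ref{lem:decay}, with $u_k(0)=h$ for $1\le k\le n$ and $u_k(0)=0$ otherwise. By \eqref{eq:r} and comparison $r_k\le u_k\le M$, and
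$$\eta:=\int_0^\infty Mf(M)\,\dd t\le12\Lambda\int_0^h\frac{f(r)}{\omega(r)}\,\dd r\to0,\quad h\to0.$$
The robots with $k\le0$ never move, and $|x_k(t)-c|\le kM(t)\to0$ for $k\ge1$.

We first show that every robot stays near $\Pi$. Let $(P_{kj})$ be the propagator of \eqref{eq:lin} from time $0$ to time $t$, so that $x_k(t)=\sum_jP_{kj}x_j(0)$. Since
$$\tfrac{\dd}{\dd t}|x_k|^2=g_k\big(|x_{k-1}|^2-|x_k|^2\big)-r_kf(r_k),$$
variation of constants gives
$$\sum_jP_{kj}|x_j(0)-x_k(t)|^2=\sum_jP_{kj}|x_j(0)|^2-|x_k(t)|^2\le\eta.$$
Hence $x_k(t)$ is within $\eta^{1/2}$ of $\Pi$.

For the converse we bound the total curvature by counting sign changes, as in \cite{Mil50}. Let $\theta_k\in[0,\pi]$ be the angle between $d_{k-1}$ and $d_k$, or zero if one of them vanishes. For each unit vector $\xi$ the sequence $y_k=\langle d_k,\xi\rangle$ satisfies the system in Lemma~\ref{lem:sign} with $a_k=g_k$, so it never has more than $N$ sign changes. The directions $\xi$ for which $y_{k-1}y_k<0$ form a set of measure $2\theta_k$. Integrating over $\xi$ gives
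\begin{equation}\label{eq:curv}
\sum_{k\in\ZZ}\theta_k(t)\le\pi N,\quad t\ge0.
\end{equation}

Let $\Gamma(t)$ be the closed curve through $c$ obtained by joining consecutive robots by segments. As $x(t)-c$ is continuous in $c_0(\ZZ)$, these curves form a homotopy starting from $\Pi$. The $k$-th segment is traced out by the map $(s,t)\mapsto x_k(t)+sd_k(t)$, $0\le s\le1$, whose Jacobian has modulus $s|d_k\wedge F(d_{k-1})|\le sMf(M)\theta_k$. By \eqref{eq:curv} the set $\Sigma=\bigcup_{t\ge0}\Gamma(t)$ therefore has area at most $\pi N\eta/2$.

By compactness there is $\delta>0$ such that every disc of radius $\eps/2$ centred on $\Pi$ meets both the inside and the outside of $\Pi$ in area at least $\delta$. If $h$ is so small that $\pi N\eta<\delta$, each such disc contains an inside point and an outside point which do not lie in $\Sigma$. The winding numbers of $\Gamma(t)$ about these two points are independent of $t$, and they differ. So $\Gamma(t)$ meets the disc for every $t\ge0$, and some robot is within $\eps/2+h$ of its centre. The result follows for all sufficiently small $h$.
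\end{proof}

The number of robots displaced in this construction is large. If the robots have a maximum speed, two are enough.

\begin{thm}\label{thm:two}
Let $f$ be a bounded speed law for which \eqref{eq:test} fails. Let $x_1(0)=R$, $x_2(0)=Re^{i\pi/3}$ and $x_k(0)=0$ for all other $k$. There is an absolute constant $\gamma>0$ such that, if $R$ is sufficiently large, then $\|x(t)\|\ge\gamma R$ for all $t\ge0$. In particular, this initial constellation is not good.
\end{thm}

\begin{proof}
Rescaling time, we may assume that $\sup f=1$. Consider $B=\sum_{k\ge4}x_{k-1}\wedge x_k$, which is twice a signed area. We have $B(0)=0$ and $|B|\le L\|x\|\le3R\|x\|$. Since $d_k\wedge\dot x_k=0$, the derivative telescopes to
\begin{equation}\label{eq:area}
\dot B=g_3\,x_2\wedge x_3-\sum_{k\ge4}F(d_{k-1})\wedge d_k.
\end{equation}

The quantities $W_{jk}=x_j\wedge x_k$ satisfy
\begin{gather*}
\dot W_{12}=-(g_1+g_2)W_{12},\qquad\dot W_{13}=g_3W_{12}-(g_1+g_3)W_{13},\\
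\dot W_{23}=g_2W_{13}-(g_2+g_3)W_{23},
\end{gather*}
with $W_{12}(0)=\sqrt3R^2/2$ and $W_{13}(0)=W_{23}(0)=0$. So they are non-negative at all times. For $t\le R/4$ the separations $r_1,r_2,r_3$ lie in $[R/2,R]$, so for large $R$ we have $g_1,g_2,g_3\in[1/(2R),2/R]$. On this time interval $W_{12}$, $W_{13}$ and $W_{23}$ are therefore bounded below by positive absolute multiples of $R^2$, $Rt$ and $t^2$, respectively. Hence for $t\ge R/4$ the first term in \eqref{eq:area} contributes at least $\gamma_0R^2$ to $B(t)$, where $\gamma_0>0$ is absolute.

To estimate the second term let $u\ge r$ be as in Lemma~\ref{lem:decay} with $u(0)=r(0)$, and let $\tau=4R/\omega(1)$, so that $M(\tau)<1$. From $\dot u_4\le1-f(u_4)$ we see that on $[0,\tau]$
$$u_4\le\beta:=R^{1/2}+\tau\big(1-f(R^{1/2})\big),$$
and $\beta=o(R)$ as $R\to\infty$. By induction $u_k\le\beta$ on $[0,\tau]$ for all $k\ge4$. Using \eqref{eq:curv}, which holds here with $N=3$, and applying Lemma~\ref{lem:decay} from time $\tau$ onwards, we obtain
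$$\int_0^\infty\sum_{k\ge4}|F(d_{k-1})\wedge d_k|\,\dd t\le3\pi\bigg(\tau\beta+18R\int_0^1\frac{f(r)}{\omega(r)}\,\dd r\bigg)=o(R^2).$$
Thus for large $R$ we have $B(t)\ge\gamma_0R^2/2$ whenever $t\ge R/4$. Since $\|x(t)\|$ is non-increasing, we may take $\gamma=\gamma_0/6$. Robot $0$ stays at the origin, so $x(t)$ does not converge to a constant sequence.
\end{proof}

The theorem applies, for example, to $f(r)=r^2/(1+r^2)$. The number two is optimal, since displacing a single robot gives a collinear constellation, which is good by Proposition~\ref{prp:line} below.

\section{A quantified result}\label{sec:quant}

When $f$ is sufficiently close to a non-zero linear function, more of the linear theory survives. In the next theorem the conditions on $f$ refer to the limit $r\to0$.

\begin{thm}\label{thm:quant}
Let $f$ be a speed law with $f(r)=ar+O(r^q)$ for some $a>0$ and $q\ge2$.
\begin{enumerate}[\rm(a)]
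\item If $\sum_k|x_k(0)-c|<\infty$, then $\sup_k|x_k(t)-c|=O(t^{-1/2})$ as $t\to\infty$.
\item If $q>2$, then $\|r(t)\|=O(t^{-1/2})$ for every bounded initial constellation, and every sum of an almost periodic sequence and an element of $c_0(\ZZ)$ is good.
\end{enumerate}
\end{thm}

We need the following fact, which holds for all speed laws.

\begin{lem}\label{lem:sep}
For every bounded initial constellation, $\|r(t)\|$ decreases to $0$.
\end{lem}

\begin{proof}
By comparison with constants, $\|r(t)\|$ decreases to some $\delta\ge0$. Suppose that $\delta>0$. Translating in $k$ and $t$ and using the Arzel\`a--Ascoli theorem, we obtain a bounded solution, defined for all $t\in\RR$, with $r_k\le\delta$ for all $k$ and $r_0(0)=\delta$. For this solution $\dot r_0\le K(\delta-r_0)$, which forces $r_0=\delta$ for $t\le0$. Then $\langle F(d_{-1}),e_0\rangle=f(\delta)\ge|F(d_{-1})|$, so $F(d_{-1})=F(d_0)$ and $d_0$ is constant for $t\le0$. Robot $0$ therefore has constant non-zero velocity for $t\le0$, contradicting boundedness.
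\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
We may take $a=1$ and write $\dot x=d+p$, where $|p_k|\le Cr_k^q$.

For (a) we may assume that $q=2$ and $c=0$, and we use Nash's method \cite{Nas58}. The constellation is good by Theorem~\ref{thm:main}, so by starting at a later time we may assume that $\|x\|\le1/(4C)$. Then
$$\tfrac{\dd}{\dd t}\|x\|_2^2\le-\tfrac12\|r\|_2^2,\qquad\tfrac{\dd}{\dd t}\|x\|_1\le C\|r\|_2^2,$$
so $\|x\|_1$ is bounded. The inequalities $\|x\|^2\le2\|x\|_2\|r\|_2$ and $\|x\|_2^2\le\|x\|_1\|x\|$ give $\|x\|_2^3\le2\|x\|_1^2\|r\|_2$, and hence $\|x(t)\|_2^2=O(t^{-1/2})$. The sum $\sum_k\int_0^{r_k}f(s)\,\dd s$ is comparable to $\|r\|_2^2$, and its derivative is $-\frac12\sum_k|F(d_k)-F(d_{k-1})|^2\le0$. Integrating it over $[t/2,t]$ shows that $\|r(t)\|_2^2=O(t^{-3/2})$, and so $\|x(t)\|^2=O(t^{-1})$.

For (b), let $S$ be the right shift and $T(t)=\exp(t(S-I))$, so that $d=(S-I)x$. We use two facts from \cite[Theorems~2.1 and~3.1]{PS17} and their proofs: $\|(S-I)T(t)\|=O(t^{-1/2})$, and $T(t)y$ converges to a constant sequence whenever the Ces\`aro means of the translates $S^ky$ converge in norm. By the first fact, Lemma~\ref{lem:sep} and Duhamel's formula,
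$$\|r(s+t)\|\le C_1\big(t^{-1/2}+t^{1/2}\|r(s)\|^q\big),\quad s\ge0,\;t>0.$$
Since $q>2$, for small $\delta$ the bound $\|r(s)\|\le\delta$ implies $\|r(s+16C_1^2\delta^{-2})\|\le\delta/2$. By Lemma~\ref{lem:sep} and iteration, $\|r(t)\|=O(t^{-1/2})$. Hence $\|p\|$ is integrable and
\begin{equation}\label{eq:shadow}
\sup_{t\ge0}\|x(s+t)-T(t)x(s)\|\to0,\quad s\to\infty.
\end{equation}
The sums described in (b) form a closed subspace which is invariant under the vector field in \eqref{eq:sys}, and hence under the flow. All of its elements satisfy the Ces\`aro condition. So $T(t)x(s)$ converges for each $s$, and by \eqref{eq:shadow} so does $x(t)$.
\end{proof}

Both parts apply to $f(r)=\tanh r$. The rate in (a) is already attained by a single displaced robot under the linear law, where the positions are proportional to Poisson probabilities.

\section{The collinear and symmetric cases}\label{sec:symm}

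Permanent trails need both a second dimension and one-sided coupling. To make this precise we consider, besides \eqref{eq:sys}, the nonlinear form
\begin{equation}\label{eq:symm}
\dot x_k=\tfrac12F(x_{k-1}-x_k)+\tfrac12F(x_{k+1}-x_k),\quad k\in\ZZ,
\end{equation}
of the symmetric problem in \cite{FF12,PS17}. The collinear statement below is a lattice counterpart of known results on the stability of constant states for scalar equations; see \cite{FL99}.

\begin{prp}\label{prp:line}
Let $f$ be any speed law and suppose that $x_k(0)\to c$ as $k\to\pm\infty$. Then the solution of \eqref{eq:symm} converges uniformly to $c$. If the initial positions are collinear, so does the solution of \eqref{eq:sys}.
\end{prp}

\begin{proof}
Let $c=0$. For \eqref{eq:symm}, as for \eqref{eq:sys}, the solution stays in $c_0(\ZZ)$ and $\|x(t)\|$ is non-increasing. Given $\eps>0$, let $y_k=(|x_k|-\eps)^+$. Summation by parts and the Cauchy--Schwarz inequality give
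$$\tfrac{\dd}{\dd t}\|y\|_2^2\le-\sum_{k\in\ZZ}g(r_k)(y_{k-1}-y_k)^2.$$
Since $|y_{k-1}-y_k|\le r_k$ and $g$ has a positive lower bound on each compact subset of $(0,\infty)$, we have $\sup_k|y_{k-1}-y_k|\to0$ along some sequence of times. As $\|y\|_2$ is bounded, $\|y\|\to0$ along the same sequence. Hence $\lim_{t\to\infty}\|x(t)\|\le\eps$.

Now let $x$ be a real solution of \eqref{eq:sys}. The comparison principle applies with $G(a,b)=F(a-b)$, and $H(t)=\sup_kx_k(t)$ decreases to some $H_\infty\ge0$. Fix $s,\eps>0$. After relabelling, $x_k(s)\le\eps$ for $k\notin\{1,\dots,n\}$. Let $y$ be the solution with $y_k(0)=H(s)$ for $k\ge1$ and $y_k(0)=0$ otherwise. Because $F$ is odd, both $\eps+y_k(t)$ and $\eps+H(s)-y_{k-n}(t)$ are solutions, and by comparison both dominate $x_k(s+t)$. Adding these bounds gives
$$2x_k(s+t)\le2\eps+H(s)+y_k(t)-y_{k-n}(t).$$
By Lemma~\ref{lem:sep} it follows that $2H_\infty\le2\eps+H(s)$. Letting $s\to\infty$ and $\eps\to0$ shows that $H_\infty=0$, and the same argument applies to $-x$.
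\end{proof}

\section{Further extensions}\label{sec:ext}

The arguments of Section~\ref{sec:good} use nothing about the plane beyond its inner product, and the examples of Section~\ref{sec:trails} can be placed in any plane. Theorem~\ref{thm:main} therefore holds unchanged for robots in a Euclidean space of any dimension greater than one.

Our proof of sufficiency does rely on the length being finite. For disturbances which merely tend to zero at infinity, Theorem~\ref{thm:trail} shows that \eqref{eq:test} is necessary for recovery, and Theorem~\ref{thm:quant}(b) gives a sufficient condition. We do not know the exact condition for this larger class.

\end{document}
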